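# A Short Convergence Proof for Unconstrained and Bound Constrained Evolutionary Pattern Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hart's theorem that stochastic pattern search almost surely has a subsequence of iterates converging to a stationary point. We assume that the initial feasible level set is compact, that the gradient exists and is continuous on that set, and that the core search directions are parallel to the coordinate axes when bounds are present. We keep the classical lattice argument. The remaining analysis is replaced by one observation about the minimizer of the objective on a line segment, which covers the unconstrained and bound constrained cases together. The proof also applies directly to evolutionary pattern search algorithms (EPSAs) with rational initial data and ties resolved in favor of the current best point.

## 1 Introduction

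Let $f:\mathbf R^n\to\mathbf R$ have gradient $g$. This paper concerns the unconstrained problem

$$\min f(x),\qquad x\in\Omega=\mathbf R^n, \tag{1}$$

and the bound constrained problem

$$\min f(x),\qquad x\in\Omega=\{y\in\mathbf R^n\mid l\le y\le u\}, \tag{2}$$

where $l<u$. Hart [5] introduced stochastic pattern search for these problems in order to analyze EPSAs. He showed that, for a continuously differentiable objective with a compact initial level set, a subsequence of the iterates almost surely converges to a stationary point. His proof imports its analytic step from the work of Lewis and Torczon [9, 10, 11]. Shorter analyses of pattern search have since appeared, notably that of Audet and Dennis [2].

Our contribution is a further simplification. The existing arguments distinguish between a trial step that fails because it does not reduce $f$ and one that fails because it is infeasible. The first kind is handled with the mean value theorem or a generalized derivative, and the second with the geometry of the nearby constraints. We show that the distinction is unnecessary for (1) and (2). Let $q$ be the projected gradient step defined in Section 2. If a core step in direction $d$ fails for either reason, then it passes through a point of the level set where $d^Tq\le0$. The constrained theorem then has the same proof as the unconstrained one.

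The resulting proof takes about a page and quotes no result from the pattern search literature. It needs smoothness only on the level set, where Hart assumes it on a neighborhood. For problem (2) it needs core directions parallel to the axes. This requirement comes from [10], and we show that Hart's statement is false without it.

Section 2 reviews earlier work. Section 3 defines stochastic pattern search and proves the two main theorems. Section 4 treats EPSAs, and Section 5 discusses the scope of the argument.

## 2 Background

Norms are Euclidean, and $e_i$ is the $i$th coordinate vector. Given a starting point $x_0\in\Omega$, write

$$L=\{x\in\Omega\mid f(x)\le f(x_0)\}.$$

Let $Q$ be the projection onto $\Omega$, and put

$$q(x)=Q(x-g(x))-x.$$

A feasible point $x$ is *stationary* if $q(x)=0$. For problem (1) we have $q=-g$. For problem (2), $Q$ clips the $i$th coordinate to $[l_i,u_i]$, and $q(x)=0$ is the Karush-Kuhn-Tucker condition. A set of vectors *positively spans* $\mathbf R^n$ if every vector is a nonnegative combination of its members. A *positive basis* is a minimal such set.

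### 2.1 Pattern Search

Torczon [11] recognized that the iterates of a pattern search stay on a lattice as long as the step length is bounded above and below. She deduced that the step length must become arbitrarily small. Lewis and Torczon extended the theory to positive bases [9] and to bounds [10].

The shortest treatments known to us are those of Audet and Dennis [2] and of Kolda, Lewis and Torczon [8]. Audet and Dennis study the limit of a *refining subsequence*, which consists of unsuccessful iterations whose step lengths tend to zero. Kolda, Lewis and Torczon instead bound a measure of stationarity at each unsuccessful iteration. Section 3.3 compares both with our proof.

Other methods dispense with the lattice by demanding sufficient decrease [4, 8] or by keeping new iterates away from earlier ones [1]. They change the acceptance rule, so their analyses do not cover the algorithms considered here.

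### 2.2 Evolutionary Algorithms

An evolutionary algorithm updates a population of points by selection, crossover and mutation. In an EPSA, mutations are drawn from a finite set of offsets scaled by a common step length. Hart [5] analyzes an EPSA by expressing every possible offspring as a column of a pattern centered at the best individual. In a later paper [6] he reports a simpler analysis that also covers linear constraints and nonsmooth objectives. We rely on its abstract for this description, and make our detailed comparison with [2] and [8].

## 3 Stochastic Pattern Search

### 3.1 Overview

Each iteration draws random trial steps from the current point $x_k$. Some of these, the *core steps*, lie along a positive basis and are scaled by the step length $\Delta_k$. The step length is reduced only when no core step improves on $x_k$. Randomness is relevant to the proof only in showing that every iteration ends. We do not need the stronger probabilistic tools used for methods that poll only a few random directions [4, 7].

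### 3.2 Definitions

Fix the following data:

- a point $x_0\in\Omega$, a step length $\Delta_0>0$ and a nonsingular matrix $B$;
- a rational number $\tau=a/b>1$, with $a$ and $b$ positive integers;
- a contraction factor $\theta$, which is a negative integer power of $\tau$;
- a finite set $\Lambda$ of nonnegative integer powers of $\tau$, with $1\in\Lambda$;
- a finite family of positive bases contained in $B\mathbf Z^n$.

Iteration $k$ uses one member $D_k$ of this family. Its elements $d$ are the *core directions*, and the vectors $\Delta_kd$ are the core steps. A step $s$ is *feasible* if $x_k+s\in\Omega$. It is *improving* if it is feasible and $f(x_k+s)<f(x_k)$. The updates below ensure that $\Delta_k=\Delta_0\tau^{r_k}$ with $r_k\in\mathbf Z$.

A *stochastic pattern search method* obeys five rules.

**(A1) Steps.** Every trial step of iteration $k$ lies in $\Delta_0a^ib^{-j}B\mathbf Z^n$ for some $i,j\in\{r_0,\dots,r_k\}$.

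**(A2) Success.** A *successful* iteration sets $x_{k+1}=x_k+s_k$ for an improving trial step $s_k$, and sets $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\Lambda$. Here $\lambda_k=1$ unless $s_k$ is a core step.

**(A3) Failure.** Any other completed iteration is a *failure*, and sets $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. A failure can occur only if no core step is improving.

**(A4) Sampling.** There is a constant $\nu>0$ such that, conditional on the past, each draw selects any given feasible core step with probability at least $\nu$. An iteration ends no later than when all feasible core steps have been drawn.

**(A5) Bounds.** For problem (2), every core direction is parallel to a coordinate axis.

The methods of [5, Section 3.2] satisfy (A1)–(A4). Their core steps satisfy (A1) with $i=j=r_k$, and their other steps satisfy it with $i$ the least and $j$ the greatest exponent so far. Rules (A2)–(A4) come from Hart's step length update and his Conditions 1 and 2.

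Rule (A5) needs a comment. For problem (2), Hart takes the columns of $\pm BM_k$ as core directions, with $M_k$ diagonal, but he omits the requirement of [10] that $BM_k$ be diagonal. His theorem fails for every $B$ that violates (A5). Indeed, for such a $B$ some $e_i$ is parallel to no core direction. Start in the relative interior of the edge $\{y\in\Omega\mid y_j=l_j\text{ for all }j\ne i\}$, and take

$$f(y)=y_i+C\sum_{j\ne i}y_j.$$

A feasible core step has nonnegative components for all $j\neq i$, and at least one of these is positive. For large $C$, every such step therefore increases $f$. A method that uses only core steps never moves, although $q_i(x_0)<0$. Thus (A5) excludes no basis matrix for which Hart's statement is true.

### 3.3 Comparison

Like the earlier proofs, ours has a discrete part and an analytic part. The discrete part, Lemma 1, is Torczon's lattice argument [11] in condensed form. The termination estimate is Hart's [5], and the passage to a refining subsequence follows Audet and Dennis [2].

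The saving is in the analytic part. Given a refining subsequence, the proof in [2] proceeds as follows.

1. It shows that the Clarke derivative at the limit is nonnegative along directions that are polled feasibly infinitely often.
2. It identifies these derivatives with ordinary ones.
3. It uses positive spanning to settle the unconstrained case.
4. It settles the constrained case separately, by showing that those directions generate the tangent cone at the limit.

For smooth $f$, the first two steps can be replaced by the mean value theorem. The fourth remains even for a box, since one must determine which steps are feasible near the limit. The proof in [8] uses the mean value theorem, a modulus of continuity and a cosine measure, together with approximate tangent and normal cones for the constraints. Those cones also appear in recent work devoted to bounds alone [3].

Our Lemma 2 replaces steps 1, 2 and 4, after which step 3 proves both theorems. It involves no difference quotients, cones or error estimates, and it never requires a list of the feasible core steps. Its device, examining an extremum on a segment, is the one used to prove the theorems of Rolle and Darboux. We have not seen it applied to $q$ in this way.

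### 3.4 Convergence Analysis

We make one assumption about the objective.

**(H)** The set $L$ is compact, $f$ is differentiable at each point of $L$, and the restriction of $g$ to $L$ is continuous.

**Theorem 1.** *Apply a method satisfying (A1)–(A4) to problem (1), and assume (H). Then*

$$P\Big(\liminf_{k\to\infty}\|g(x_k)\|=0\Big)=1.$$

**Theorem 2.** *Apply a method satisfying (A1)–(A5) to problem (2), and assume (H). Then*

$$P\Big(\liminf_{k\to\infty}\|q(x_k)\|=0\Big)=1.$$

These are Theorems 1 and 2 of [5], with smoothness on a neighborhood of $L$ relaxed to smoothness on $L$. Hart remarks that such a relaxation is possible at the price of a longer proof. Here it adds nothing to the proof.

### 3.5 Proof of Theorems 1 and 2

By (A2) and (A3), every iterate lies in $L$. The first lemma supplies failures at arbitrarily fine scales.

**Lemma 1.** *A run that completes infinitely many iterations has failures with arbitrarily small $\Delta_k$.*

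**Proof.** Suppose not. Only failures reduce the step length, and they multiply it by $\theta$, so $\{\Delta_k\}$ is bounded away from zero. It is also bounded above: it increases only after a core step $\Delta_kd$ joins two points of the bounded set $L$, and there are finitely many possible $d\neq0$ and $\lambda_k$. Hence there is an integer $R$ with $|r_k|\le R$ for all $k$.

By (A1), all iterates lie on the translated lattice

$$x_0+\Delta_0(ab)^{-R}B\mathbf Z^n, \tag{3}$$

which meets $L$ in a finite set. The pair $(f(x_k),\Delta_k)$ therefore takes finitely many values. But every iteration strictly decreases this pair in lexicographic order, a contradiction. ∎

The second lemma gives a single condition under which a core step is both feasible and decreasing.

**Lemma 2.** *Let $x\in L$, let $d$ be a core direction, let $\Delta>0$, and put $I=L\cap[x,x+\Delta d]$. If $d^Tq(y)>0$ for every $y\in I$, then $x+\Delta d\in L$ and $f(x+\Delta d)<f(x)$.*

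**Proof.** From any $y\in I$, a sufficiently short move along $d$ is feasible and lowers $f$. For problem (1) this holds because $d^Tg(y)<0$. For problem (2), suppose that $d$ is a positive multiple of $e_i$, the negative case being symmetric. Then $q_i(y)>0$, which forces $y_i<u_i$ and $g_i(y)<0$.

Such a move stays in $L$, so a short one stays in $I$ unless $y=x+\Delta d$. Hence no point other than $x+\Delta d$ can minimize $f$ over $I$. A minimizer exists, since $I$ is compact and contains $x$. So $x+\Delta d$ is the unique minimizer. ∎

**Proof of Theorems 1 and 2.** Let $m$ bound the size of the sets $D_k$. By (A4), the probability that iteration $k$ starts and lasts more than $h$ draws is at most $m(1-\nu)^h$, which tends to zero as $h\to\infty$. There are countably many iterations, so almost surely all of them end. Fix a run in which they do.

By Lemma 1 there is a sequence of failures along which $\Delta_k\to0$. Pass to a subsequence along which $x_k$ converges to some $z\in L$ and $D_k$ is a fixed set $D$.

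Suppose that $q(z)\ne0$. Since $q(z)$ is a nonnegative combination of $D$ and $q(z)^Tq(z)>0$, some $d\in D$ has $d^Tq(z)>0$. By (H), $q$ is continuous on $L$, so $d^Tq>0$ on $L\cap[x_k,x_k+\Delta_kd]$ for all large $k$ in the subsequence. By Lemma 2 the core step $\Delta_kd$ is improving, which contradicts (A3).

Thus $q(z)=0$, and $q(x_k)\to0$ along the subsequence. This proves Theorem 2. It also proves Theorem 1, where $q=-g$. ∎

## 4 Evolutionary Pattern Search Algorithms

An EPSA starts with a rational $\Delta_0>0$ and a population $X_0$ of $N$ feasible points with rational coordinates. Its mutation offsets form a positive basis $S\subset\mathbf Z^n$ of size $m$. For problem (2), the offsets are parallel to the axes. The *incumbent* $x_t^*$ is a best member of $X_t$, and it is replaced only by a strictly better point.

Let $\theta$ and $\Lambda$ be as in Section 3.2, and fix probabilities $\pi>0$, $\mu>0$ and $\chi<1$. With current step length $\Delta$, generation $t$ proceeds as follows.

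1. **Selection.** Select $N$ members of $X_t$, allowing repetition. Conditional on the past, the incumbent is selected with probability at least $\pi$.
2. **Crossover.** Create $N$ offspring. With probability $\chi$, an offspring takes each coordinate from one of two selected parents. Otherwise it is a copy of a uniformly chosen selected point.
3. **Mutation.** For each offspring $y$, with probability $\mu$, draw $s\in S$ uniformly. If $y+\Delta s$ is feasible, replace $y$ by this point, and *mark* $s$ if $y$ was the incumbent.
4. **Replacement.** Form $X_{t+1}$ from $X_t$ and the offspring. Retain a best offspring if it is strictly better than the incumbent, and retain the incumbent otherwise.
5. **Update.** If the incumbent has changed, clear the marks. If the change equals $\Delta s$ for some $s\in S$, also multiply $\Delta$ by an element of $\Lambda$. If the incumbent has not changed and every offset that is feasible at it is marked, clear the marks and multiply $\Delta$ by $\theta$.

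This is the algorithm of [5, Section 4], with the treatment of ties made explicit. In step 5 we follow Hart's description in his Section 4.1, from which his pseudocode differs slightly. In particular, the pseudocode also waits for infeasible offsets to be marked, which would prevent contraction at the boundary.

**Theorem 3.** *Apply such an EPSA to problem (1) or (2), and assume (H) with $x_0=x_0^*$. Then*

$$P\Big(\liminf_{t\to\infty}\|q(x_t^*)\|=0\Big)=1.$$

### 4.1 Proof of Theorem 3

Group the generations into iterations, ending an iteration whenever the marks are cleared. Let $x_k$ be the incumbent during iteration $k$, and let $D_k=S$. Crossover and mutation preserve feasibility, so (A2) holds, and (A5) holds by assumption. Rule (A3) holds because a marked offset that was improving would have displaced the incumbent.

For (A4), regard each generation as a draw and each mark as the selection of a core step. The first offspring is a copy of the incumbent, mutated by a given feasible offset, with conditional probability at least

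$$\nu=\frac{\pi(1-\chi)\mu}{Nm}>0.$$

Section 3.5 uses (A1) only to obtain the lattice (3), so it remains to supply a lattice. Let $c$ be a common denominator of $\Delta_0$ and all coordinates in $X_0$. If $|r_k|\le R$ for all $k$, then

$$c^{-1}(ab)^{-R}\mathbf Z^n$$

contains $X_0$ and every mutation step. It is closed under addition and coordinatewise crossover, so it contains every individual. With this lattice in place of (3), the proof in Section 3.5 applies unchanged. Since $\{x_k\}$ is a subsequence of $\{x_t^*\}$, the theorem follows. ∎

## 5 Discussion

The proof uses the constraints in only one place: whenever $d^Tq(y)>0$, the core direction $d$ is a feasible descent direction at $y$. This property allows $q$ to serve as the negative gradient throughout the argument, and so the two theorems need only one proof. For EPSAs, placing the whole population on a lattice removes the need to construct the generating matrices of [5].

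We close with two remarks on scope.

- The argument is local, which gives the nonsmooth extension mentioned in [5, Section 5]. Suppose only that $L$ is bounded. Lemma 1 still applies, and almost surely a sequence of failures with $\Delta_k\to0$ converges to some $z\in\Omega$. If $f$ is differentiable on a ball about $z$ and $g$ is continuous at $z$, then $q(z)=0$. Indeed, $f$ is continuous on that ball, so the sets $I$ inside it are compact, and Lemma 2 and the final contradiction apply there.

- Our verification of the property above relies on the projection onto a box acting one coordinate at a time. We claim no simplification for general linear constraints, which are treated in [2, 6, 8].
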